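\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[numbers]{natbib}
\usepackage{booktabs,amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\M}{\mathcal{M}}
\newcommand{\Mh}{\widehat{\mathcal{M}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\lp}{\lesssim_{\mathrm{p}}}
\newcommand{\gp}{\gtrsim_{\mathrm{p}}}
\newcommand{\ap}{\asymp_{\mathrm{p}}}

\title{Beyond Top-1 Feedback: The Minimax Regret of\\ AUC, NDCG and Average Precision at Every Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

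\begin{abstract}
In online ranking with \textbf{top-$k$ feedback}, a learner orders $n$ items for $T$ rounds. It is scored on the whole list but sees only the first $k$ labels. Chaudhuri and Tewari proved that the normalized metrics AUC, NDCG and average precision suffer linear regret at $k=1$, and the rates for larger $k$ have remained open. We determine them for every $k$. Our approach is \textbf{regret transfer} between metrics: the learner optimizes a second metric that the feedback can estimate, and matching lower bounds show that this is optimal up to a factor polynomial in $n$. Regret stays linear until $k=n-1$, except for AUC with odd $n$, where it becomes sublinear at $k=n-2$. We also give an explicit formula for the minimax regret at every horizon, up to a factor polynomial in $n$. When $k/n\to p\in(0,1)$ and $\log n\ll\log T\ll n$, the regret exponent is $\max\{2/3,(2-2p)/(2-p)\}$. Finally, for long lists, vanishing average regret requires exactly $k\gg\sqrt n$ with an unrestricted horizon, and $k\gg n/\log n$ with a sufficiently large polynomial horizon.
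\end{abstract}

\section{Introduction}
\label{sec:intro}

A ranking system is usually judged on more labels than it can collect. \citet{ct15,ct17} modeled this as a repeated game. In each round the learner ranks $n$ fixed items and is scored against a hidden relevance vector. It then observes the relevance of its top $k$ items. Its regret is measured against the best fixed ranking in hindsight.

For unnormalized metrics such as DCG, one label per round already gives regret $O(T^{2/3})$. The metrics most often reported, \textbf{AUC}, \textbf{NDCG} and average precision (\textbf{AP}), divide by a function of the number of relevant items, which the learner does not see. For these, \citet{ct17} proved linear regret at $k=1$. They left open the minimax rates for $k>1$, for three unnormalized and three normalized metrics. \citet{zt23} restated this problem and solved it for the unnormalized three. They noted that the nonlinearity of AUC, NDCG and AP obstructs the estimators their analysis needs.

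We solve the remaining cases and state our method in the language of \citet{plc26}, who compare evaluation metrics directly through a \emph{regret transfer function}. They bound this function through the change in each metric when an item moves by one position. We keep the target metric fixed and choose the source among all metrics that top-$k$ feedback can estimate. The same one-position moves reduce this choice to approximating one function of one variable, the normalizer. Our contributions are as follows.
\begin{itemize}
\item We determine the best possible \textbf{transfer} from an observable metric to AUC, NDCG or AP, up to a factor polynomial in $n$.
\item We determine the \textbf{minimax regret} for all $n\ge4$, $k$ and $T$ to the same precision. For fixed $n$ this gives the rates in Table~\ref{tab:rates} and answers the open problem.
\item We identify the \textbf{feedback depth} needed for small average regret, with no polynomial factor lost. Once $T$ exceeds a fixed power of $n$, the average regret of every game with linear regret is $\exp(-\Theta(\frac kn\min\{k,\ln T\})+O(1))$.
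\end{itemize}
The last result addresses a question that rates in $T$ alone cannot: \emph{how many labels per round does it take to come close to the best ranking under a normalized metric?}

\begin{table}[h]
\centering
\caption{Order of the minimax regret in $T$ for fixed $n\ge4$. In the last two columns, earlier results covered only $k=1$ and the full-information case $k=n$.}
\label{tab:rates}
\smallskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c|c|c}
\toprule
Depth & DCG, pairwise loss \citep{zt23} & NDCG, AP; AUC for even $n$ & AUC for odd $n$\\
\midrule
$1\le k\le n-3$ & $T^{2/3}$ & $T$ & $T$\\
$k=n-2$ & $T^{2/3}$ & $T$ & $T^{2/3}$\\
$k=n-1$ & $T^{1/2}$ & $T^{2/3}$ & $T^{2/3}$\\
$k=n$ & $T^{1/2}$ & $T^{1/2}$ & $T^{1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Works}

\subsection{Online Ranking and Partial Monitoring}

The closest works are \citep{ct15,ct17,zt23}. They rely on the classification of finite partial monitoring games \citep{bartok14,ls19}, under which the minimax regret of a fixed game has order $0$, $T^{1/2}$, $T^{2/3}$ or $T$. The constants in that classification depend on the game, which here has $n!$ actions and $2^n$ outcomes. It therefore does not say whether a linear rate is large or negligible. We work directly with the ranking game and track the dependence on $n$ and $k$. Our learner uses exponential weights with forced exploration, as in \citet{cls06}. Our lower bounds use the standard two-point method.

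\subsection{Metric Transfer and Polynomial Approximation}

\citet{plc26} study regret transfer among standard pointwise, pairwise and listwise metrics. They use the largest and smallest differences of the position weights, and they express a failure of transfer as $\Psi(0)>0$. We borrow this viewpoint but rely on none of their theorems. They do not consider sequential learning or partial feedback.

Our analytic tools come from other areas. The scale $\sqrt n$ and errors of the form $e^{-k^2/n}$ are familiar from approximate inclusion--exclusion \citep{ln90,kls96}. The duality between polynomial approximation and distributions with equal $k$-wise marginals is developed in \citep{bivw16}. \citet{wy18} used discrete Chebyshev polynomials to count distinct elements, and we use their extremal polynomial in Lemma~\ref{lem:relative}. Diagonalizing sampling operators with such polynomials is classical; see \citep{dks08}. \citet{psw17} analyzed lossy population recovery by balancing bias against variance, and found a phase transition when half of the coordinates are erased. Theorem~\ref{thm:exponent} has a transition at the same point. In our game the learner chooses which coordinates to see, pays for that choice, and must produce a ranking.

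\section{Preliminaries}

Throughout, $n\ge4$. A ranking $\sigma$ puts item $\sigma(r)$ at rank $r$. A relevance vector is $y\in\{0,1\}^n$, and $s=\sum_i y_i$. The target metric $\M(\sigma,y)\in[0,1]$ is AUC, NDCG or AP, as defined in Appendix~\ref{app:metrics}.

The letter $C$ denotes a positive absolute constant that may change between occurrences. We write $A\lp B$ for $A\le n^CB$, and $A\ap B$ if this holds in both directions. The hidden factor never depends on $k$ or $T$.

\subsection{Top-$k$ Feedback and Minimax Regret}

An oblivious adversary fixes $y^1,\dots,y^T$. In round $\tau$ a randomized learner, which knows $T$, chooses $\sigma_\tau$ and observes $y^\tau_{\sigma_\tau(1)},\dots,y^\tau_{\sigma_\tau(k)}$. As in \citep{ct17,zt23}, the minimax regret is
\begin{equation}
R_T=\inf_{\text{learner}}\ \max_{y^1,\dots,y^T}\Big\{\max_\sigma\sum_{\tau=1}^T\M(\sigma,y^\tau)-\E\sum_{\tau=1}^T\M(\sigma_\tau,y^\tau)\Big\}.
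\end{equation}

\subsection{Bayes-Optimality and Regret Transfer}

We call any real function of $(\sigma,y)$ a metric. For a possibly signed measure $P$ on $\{0,1\}^n$, write $\M(\sigma,P)=\sum_yP(y)\M(\sigma,y)$. For a distribution $P$, let
\[
\Reg_{\M}(\sigma;P)=\max_{\sigma'}\M(\sigma',P)-\M(\sigma,P).
\]
A ranking with zero regret is \textbf{Bayes-optimal}. The next definition is that of \citep{plc26}, with the worst case also taken over distributions.

\begin{definition}[Regret Transfer Function]
For metrics $\Mh$ and $\M$,
\[
\Psi_{\Mh\to\M}(\varepsilon)=\sup_{\sigma,P}\big\{\Reg_{\M}(\sigma;P):\Reg_{\Mh}(\sigma;P)\le\varepsilon\big\}.
\]
\end{definition}

\subsection{Observable Metrics}

\begin{definition}[Observability, Range and Distortion]
A metric $\Mh$ is \textbf{$k$-observable with range $B$} if there are functions $\phi_\sigma$ with $|\phi_\sigma|\le B$ such that, for a uniformly random ranking $\pi$,
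\[
\Mh(\sigma,y)=\E_\pi\,\phi_\sigma(\pi,y_{\pi(1)},\dots,y_{\pi(k)})\qquad\text{for all }\sigma,y.
\]
Its \textbf{distortion} is
\[
\delta=\max_{\sigma,\sigma',y}\big|[\Mh(\sigma,y)-\Mh(\sigma',y)]-[\M(\sigma,y)-\M(\sigma',y)]\big|.
\]
\end{definition}

Distortion $\delta$ implies $\Psi_{\Mh\to\M}(\varepsilon)\le\varepsilon+\delta$. Our results are stated in terms of the \textbf{critical depth}
\[
k^*=\begin{cases}n-2,&\M=\mathrm{AUC}\text{ and $n$ is odd},\\ n-1,&\text{otherwise},\end{cases}
\]
and the \textbf{decay profile}
\begin{equation}
\beta_m(j)=\prod_{i=1}^j\sqrt{\frac{m-i}{m+i}}\quad(0\le j<m),\qquad \beta_m(j)=0\quad(j\ge m).
\end{equation}
For $j$ much smaller than $m$, $\beta_m(j)$ behaves like $e^{-j^2/(2m)}$.

\section{Main Results}

Every statement in this section holds for each of AUC, NDCG and AP.

\subsection{Regret Transfer from Observable Metrics}

An observable metric yields an online learner. Its distortion is paid in every round, and its range sets the cost of exploration.

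\begin{theorem}[Online Transfer]
\label{thm:online}
If some $k$-observable metric has range $B\ge1$ and distortion $\delta$, then
\[
R_T\le\delta T+3(\ln n!)^{1/3}(BT)^{2/3}.
\]
\end{theorem}

\begin{proof}
Let $\alpha=(B^2\ln(n!)/T)^{1/3}$. Since $R_T\le T$, we may assume $\alpha\le1$. In round $\tau$, with probability $\alpha$, play a uniform $\pi$ and set $G_\tau(\sigma)=\phi_\sigma(\pi,y^\tau_{\pi(1)},\dots,y^\tau_{\pi(k)})/\alpha$ for all $\sigma$. Otherwise set $G_\tau=0$ and draw the ranking from
\[
p_\tau(\sigma)\propto\exp\Big(\rho\sum_{\tau'<\tau}G_{\tau'}(\sigma)\Big),\qquad \rho=\alpha^2/B^2 .
\]
Given the past, $G_\tau(\sigma)$ has mean $\Mh(\sigma,y^\tau)$ and second moment at most $B^2/\alpha$. Since $\rho|G_\tau|\le1$, the exponential weights inequality gives, for each $\sigma$,
\[
\E\sum_\tau\big(G_\tau(\sigma)-\langle p_\tau,G_\tau\rangle\big)\le\frac{\ln n!}{\rho}+\rho\,\E\sum_\tau\langle p_\tau,G_\tau^2\rangle\le2\alpha T.
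\]
Passing from $\Mh$ to $\M$ adds at most $\delta T$, and exploration adds at most $\alpha T$.
\end{proof}

Below the critical depth, every observable metric fails to transfer exactly. The next theorem measures the failure.

\begin{theorem}[Optimal Transfer Gap]
\label{thm:gap}
If $k\ge k^*$, some $k$-observable metric has distortion $0$ and range at most $n^C$. If $1\le k<k^*$, then
\[
\inf_{\Mh\ k\text{-observable}}\Psi_{\Mh\to\M}(0)\ \ap\ \beta_n(k)>0 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:gap}.

\subsection{Minimax Regret at Every Depth and Horizon}

At a finite horizon the least distorted metric may be too noisy to learn. The trade-off is described by
\begin{equation}
\Phi_{m,\ell}(j)=\min\bigg\{\beta_m(j)\,T,\ \Big(\frac{\beta_m(j)^2\,T}{\beta_\ell(j)}\Big)^{2/3}\bigg\},\qquad 0\le j<m,
\end{equation}
where the second entry is $+\infty$ if $\beta_\ell(j)=0$.

\begin{theorem}[Minimax Regret]
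\label{thm:main}
For all $n\ge4$ and $T\ge1$,
\[
R_T\ \ap\ \begin{cases}\displaystyle\max_{0\le j<n}\Phi_{n,k}(j),&1\le k<k^*,\\[6pt] T^{2/3},&k^*\le k\le n-1,\\ T^{1/2},&k=n.\end{cases}
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. To read the formula, expand the normalizer in orthogonal polynomials of the number of relevant items. Its component of degree $j$ has size about $\beta_n(j)$. Seeing only $k$ labels attenuates that component by about $\beta_k(j)/\beta_n(j)$. The learner can ignore the component and pay the first entry of $\Phi_{n,k}(j)$, or estimate it and pay the second.

Since $\Phi_{n,k}(k)=\beta_n(k)T$, the answer to the open problem follows.

\begin{corollary}[Rates for a Fixed List]
For fixed $n\ge4$, the minimax regret is $\Theta(T)$ if $k<k^*$, $\Theta(T^{2/3})$ if $k^*\le k<n$, and $\Theta(T^{1/2})$ if $k=n$.
\end{corollary}

\subsection{Asymptotic Rates for Long Lists}

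When a fixed fraction of the labels is observed, the coefficient $\beta_n(k)$ of the linear term is exponentially small. At subexponential horizons a different rate applies.

\begin{theorem}[Regret Exponents]
\label{thm:exponent}
Let $n\to\infty$ with $k/n\to p\in(0,1)$, $\ln T/\ln n\to\infty$ and $(\ln T)/n\to0$. Then
\[
\frac{\ln R_T}{\ln T}\longrightarrow\begin{cases}\dfrac{2-2p}{2-p},&p<1/2,\\[8pt] 2/3,&p\ge1/2.\end{cases}
\]
\end{theorem}

The proof is in Appendix~\ref{app:exponent}. Every exponent in $[2/3,1)$ occurs. This is consistent with the four-rate classification because the game grows with $T$.

The factor $n^C$ in Theorem~\ref{thm:main} hides the point at which average regret stops being constant. A separate argument locates it.

\begin{theorem}[Depth Threshold]
\label{thm:threshold}
There are absolute constants $C_0\ge1$ and $C$ such that, for $1\le k<k^*$ and $T\ge n^{C_0}$,
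\[
e^{-C(1+x)}\le\frac{R_T}{T}\le Ce^{-x/C},\qquad\text{where }x=\frac kn\min\{k,\ln T\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:threshold}.

\textit{Remark}: In this range, $R_T/T\to0$ if and only if $x\to\infty$. If $\ln T\ge k$, the condition is $k/\sqrt n\to\infty$. If $T=n^A$ for a fixed $A\ge C_0$, it is $(k\ln n)/n\to\infty$.

\section{Example and Discussion}

\subsection{Four Items with Top-2 Feedback}

The obstruction can be checked by hand for $n=4$ and $k=2$. Let $P_+$ and $P_-$ be uniform on
\[
\{1000,\ 1011,\ 0110,\ 0101\}\qquad\text{and}\qquad\{0100,\ 0111,\ 1010,\ 1001\},
\]
respectively. Every pair of labels has the same law under both, so no learner can tell them apart. The ranking $(1,3,4,2)$ has expected AUC $9/16$ under $P_+$, and so does $(2,3,4,1)$ under $P_-$. Every ranking has expected AUC $1/2$ under $(P_++P_-)/2$. Hence $R_T\ge T/16$.

\subsection{Discussion}

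Linear regret covers very different situations. For $k=O(\sqrt n)$ it means a constant loss per round, however long the learner runs. For $k\approx n/2$ the loss per round is eventually exponentially small in $n$. In the range of Theorem~\ref{thm:exponent}, half of the labels already give the exponent $2/3$ of DCG. All our lower bounds use i.i.d.\ relevance vectors, so they also hold in the stochastic version of the game.

The results concern binary relevance and a fixed set of items, as in \citep{zt23}. We have not optimized the polynomial factor in Theorem~\ref{thm:main}. Our learner keeps a weight for each ranking, and we make no claim about running time.

\section{Conclusion}

We determined the minimax regret of AUC, NDCG and AP under top-$k$ feedback at every depth, which completes the problem of Chaudhuri and Tewari for the normalized metrics. Learning a well-chosen observable metric and transferring its regret is optimal at every horizon, up to a factor polynomial in $n$. Sublinear regret needs almost all labels. Small average regret needs order $\sqrt n$ labels per round with unlimited time, and order $n/\log n$ with polynomially many rounds.

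\newpage
\appendix

\section{Detailed Definitions of Evaluation Metrics}
\label{app:metrics}

\subsection{The Metrics and Adjacent Swaps}

For $1\le s\le n-1$, with $Z(s)=\sum_{r=1}^s1/\log_2(1+r)$,
\[
\mathrm{AUC}=\frac{\sum_{r<r'}y_{\sigma(r)}(1-y_{\sigma(r')})}{s(n-s)},\quad
\mathrm{NDCG}=\frac1{Z(s)}\sum_{r=1}^n\frac{y_{\sigma(r)}}{\log_2(1+r)},\quad
\mathrm{AP}=\frac1s\sum_{r'\le r}\frac{y_{\sigma(r')}y_{\sigma(r)}}{r}.
\]
For $s\in\{0,n\}$, any value in $[0,1]$ that does not depend on $\sigma$ may be used. Each metric has a position weight $w$ and a \textbf{normalizer} $g$:
\[
\begin{array}{c|ccc}
&\mathrm{AUC}&\mathrm{NDCG}&\mathrm{AP}\\\hline
w(r)&(n-r)/n&1/\log_2(1+r)&1/r\\
g(s)&1/s+1/(n-s)&1/Z(s)&1/s
\end{array}
\]
In each case $0<g\le2$ on $\{1,\dots,n-1\}$ and $g(1)\ge1$. Up to a term independent of $\sigma$, AUC and NDCG equal $g(s)\sum_rw(r)y_{\sigma(r)}$.

Let $\Delta_r=w(r)-w(r+1)$. Suppose $\sigma$ has items $a,b$ at ranks $r,r+1$, and $\sigma'$ exchanges them. The definitions give
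\begin{equation}
\label{eq:swap}
\M(\sigma,y)-\M(\sigma',y)=\Delta_r\,(y_a-y_b)\,g(s)\cdot\begin{cases}1,&\text{AUC, NDCG},\\ 1+\sum_{r'<r}y_{\sigma(r')},&\text{AP},\end{cases}
\end{equation}
where the right side is $0$ if $y_a=y_b$. We have $\Delta_1\ge1/n$ and $\Delta_r\ge1/(2n^2)$ for $r<n$. For NDCG the latter follows from $\ln^2(1+v)\le v$, which gives $|w'(v)|\ge\ln2/(v(v+1))$.

For distinct items $a,b,c$, let $t_{abc}$ count the relevant items among the other $n-3$. Put
\[
f_z(t)=g(1+z+t),\qquad z\in\{0,1\},\quad 0\le t\le n-3 .
\]
Join the identity ranking $\id$ to $\sigma$ by at most $n^2/2$ adjacent swaps. By \eqref{eq:swap}, $\M(\sigma,y)-\M(\id,y)$ is a sum of at most $n^3$ terms
\begin{equation}
\label{eq:terms}
\zeta\,(y_a-y_b)\,\I(y_c=z)\,f_z(t_{abc}),\qquad|\zeta|\le1,
\end{equation}
where $\zeta,a,b,c,z$ do not depend on $y$. We fix one such expansion for each $\sigma$.

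\subsection{A Common Form for the Listwise Normalizers}

\begin{lemma}
\label{lem:stieltjes}
For NDCG and AP there is a nonnegative measure $\kappa$ on $[0,\infty)$, with $\kappa(\{0\})\ge1/2$, such that $g(s)=\int\frac{\kappa(du)}{s+u}$ for all integers $s\ge1$.
\end{lemma}

\begin{proof}
For AP, take the unit mass at $0$. For NDCG, recall that a Stieltjes function is a finite function on $(0,\infty)$ of the form $F(v)=F_\infty+\int_{[0,\infty)}\mu(du)/(v+u)$, with $F_\infty\ge0$ and $\mu\ge0$. We use the following fact \citep[Theorems 6.2 and 7.3]{ssv12}: if $F\not\equiv0$ is Stieltjes, so is $1/(vF(v))$.

The function $\ln(1+v)/v=\int_1^\infty\frac{du}{u(v+u)}$ is Stieltjes, so $w(v)=\ln2/\ln(1+v)$ is too. Since $w$ vanishes at infinity, $w(v)=\int\mu(du)/(v+u)$ for some $\mu$. Extend $Z$ to $v>0$ by
\[
Z(v)=\sum_{r\ge1}\big(w(r)-w(r+v)\big),
\]
which telescopes to the original definition at integers. By convexity,
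\[
Z(v)\le v\sum_{r\ge1}|w'(r)|\le v\big(|w'(1)|+w(1)\big)\le2v .
\]
Moreover $Z(v)/v=\sum_r\int\frac{\mu(du)}{(r+u)(v+r+u)}$ is Stieltjes. Hence $1/Z$ is Stieltjes. It vanishes at infinity, and its measure has mass $\lim_{v\downarrow0}v/Z(v)\ge1/2$ at $0$.
\end{proof}

\section{Proofs of the Main Results}

\subsection{Polynomial Tools}

\paragraph{The decay profile.}
The quantity $\beta_m(j)$ is nondecreasing in $m$ and nonincreasing in $j$. For $j<m$,
\begin{equation}
\label{eq:beta}
-\ln\beta_m(j)=\sum_{i=1}^j\operatorname{artanh}\frac im\ \ge\ \frac{j(j+1)}{2m},\qquad\beta_m(j)^2=\frac{(m-1)!\,m!}{(m-1-j)!\,(m+j)!}.
\end{equation}
These formulas give three properties.
\begin{itemize}
\item[(P1)] If $j\le m/2$, then $\beta_m(j)\ge e^{-2j^2/m}$ and $-\ln\beta_m(j)=(1+O(j^2/m^2))\frac{j(j+1)}{2m}$.
\item[(P2)] If $j<m\le n$, $j'<m'\le n$ and $|m-m'|,|j-j'|\le3$, then $\beta_m(j)\ap\beta_{m'}(j')$. Also $\beta_n(j)\ge2^{-n}$ for $j<n$.
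\item[(P3)] If $m'\le m$, then $\beta_{m'}(j)/\beta_m(j)$ is nonincreasing in $j$ for $j<m$.
\end{itemize}

\paragraph{Discrete Chebyshev polynomials.}
On $\{0,\dots,N\}$, use the inner product $\langle f,h\rangle=\frac1{N+1}\sum_tf(t)h(t)$ and its norm $\|\cdot\|$. With $t^{\underline i}$ the falling factorial, define for $0\le j\le N$
\begin{equation}
\label{eq:hahn}
Q_j^N(t)=\sum_{i=0}^j(-1)^i\binom ji\binom{j+i}i\frac{t^{\underline i}}{N^{\underline i}},\qquad q_j^N=\sqrt{2j+1}\,\beta_{N+1}(j)\,Q_j^N .
\end{equation}
The $Q_j^N$ are the Hahn polynomials with both parameters zero, and the $q_j^N$ form an orthonormal basis \citep[Section 9.5]{kls10}. It follows that $|q_j^N|\le\sqrt{N+1}$ on $\{0,\dots,N\}$ and $q_j^N(N-t)=(-1)^jq_j^N(t)$.

Write $Df(t)=f(t)-f(t+1)$. The Rodrigues formula, summed by parts, reads
\begin{equation}
\label{eq:rodrigues}
\sum_{t=0}^NQ_j^N(t)f(t)=\binom Nj^{-1}\sum_{t=0}^{N-j}\binom{t+j}j\binom{N-t}jD^jf(t).
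\end{equation}
To check it, note that the polynomial $\binom{t+j}j\binom{N-t}j$ vanishes at $-j,\dots,-1$ and at $N-j+1,\dots,N$. So the coefficient of $f(t)$ on the right is its $j$-th backward difference divided by $\binom Nj$. That coefficient has degree $j$, equals $1$ at $t=0$, and is orthogonal to all lower degrees. It is therefore $Q_j^N(t)$.

We apply \eqref{eq:rodrigues} together with the following identities, in which $D$ acts on $s$:
\begin{equation}
\label{eq:diff}
D^j\frac1{s+u}=\frac{j!}{\prod_{i=0}^j(s+u+i)},\qquad D^j\frac1{n-s}=\frac{(-1)^jj!}{\prod_{i=0}^j(n-s-i)} .
\end{equation}

\begin{lemma}[Subsampling]
\label{lem:subsample}
Let a binary string of length $N$ contain $t$ ones. Let $X$ count the ones in a uniformly random set of $\ell\le N$ positions, and put $\lambda_j=\beta_{\ell+1}(j)/\beta_{N+1}(j)$.
\begin{enumerate}
\item For $j\le\ell$, $\E[q_j^\ell(X)\mid t]=\lambda_jq_j^N(t)$.
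\item If $t$ is uniform on $\{0,\dots,N\}$, then $\E\big(\E[f(t)\mid X]\big)^2=\sum_{j=0}^N\lambda_j^2\langle f,q_j^N\rangle^2$ for every $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\E[X^{\underline i}\mid t]/\ell^{\underline i}=t^{\underline i}/N^{\underline i}$. By \eqref{eq:hahn}, $\E[Q_j^\ell(X)\mid t]=Q_j^N(t)$, which is part 1.

A uniform $t$ arises from i.i.d.\ bits whose common bias is uniform on $[0,1]$, so $X$ is then uniform too. By part 1, the coefficient of $q_j^\ell$ in $\E[f(t)\mid X]$ is $\E[f(t)q_j^\ell(X)]=\lambda_j\langle f,q_j^N\rangle$. Parseval's identity gives part 2, because $\lambda_j=0$ for $j>\ell$.
\end{proof}

Call $j\in\{0,\dots,n-3\}$ \textbf{admissible} if the metric is NDCG or AP, or if the metric is AUC and $j$ is odd. In all cases $j=1$ is admissible, and the largest admissible index is $k^*-2$.

\begin{lemma}[Coefficients of the Normalizer]
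\label{lem:coeff}
Let $N=n-3$ and $q_j=q_j^N$. For all $j\le N$ and $z\in\{0,1\}$, $|\langle f_z,q_j\rangle|\lp\beta_{n-2}(j)$. For admissible $j$,
\[
\gamma_j:=\langle f_0-f_1,q_j\rangle\ge\frac{\beta_{n-2}(j)}{2n^2}.
\]
\end{lemma}

\begin{proof}
For NDCG and AP, Lemma~\ref{lem:stieltjes} and \eqref{eq:diff} give $0\le D^jg(s)\le g(s)/\binom{s+j}j$. Hence $0\le D^jf_z(t)\le1/\binom{t+j}j$. By \eqref{eq:rodrigues}, $|\langle f_z,Q_j^N\rangle|\le1$. For AUC,
\[
f_z(t)=\frac1{1+z+t}+\frac1{1+(1-z)+(N-t)},
\]
so the AP case and the reflection $t\mapsto N-t$ give $|\langle f_z,Q_j^N\rangle|\le2$. This proves the first claim.

Next, $D^j(f_0-f_1)(t)=D^{j+1}g(1+t)$. For admissible $j$ and $1\le s\le N-j+1$, we have $D^{j+1}g(s)\ge\frac12D^{j+1}\frac1s>0$. For NDCG and AP this follows from Lemma~\ref{lem:stieltjes}. For AUC it follows from \eqref{eq:diff}, since $j+1$ is even. Keeping only the term $t=0$ in \eqref{eq:rodrigues} gives
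\[
\langle f_0-f_1,Q_j^N\rangle\ge\frac1{2(j+2)(N+1)}\ge\frac1{2n^2}.\qedhere
\]
\end{proof}

\begin{lemma}[Relative Approximation]
\label{lem:relative}
For $1\le d<n$ there is a polynomial $\hat g$ of degree less than $d$ such that
\[
|\hat g(s)/g(s)-1|\le\varepsilon_d:=(e^{d^2/n}-1)^{-1/2},\qquad s=1,\dots,n-1 .
\]
\end{lemma}

\begin{proof}
With $q_j=q_j^{n-1}$, put
\[
K=\sum_{j\le d}q_j(-1)^2,\qquad A(s)=\frac1K\sum_{j\le d}q_j(-1)q_j(s-1).
\]
Then $A(0)=1$ and $\sum_{s=1}^nA(s)^2=n/K$. This is the extremal polynomial of \citet[Lemma 1 and its proof]{wy18}, who compute
\[
\frac Kn=\binom{n+d+1}{d+1}\Big/\binom n{d+1}-1=\frac{n+d+1}{n}\,\beta_n(d)^{-2}-1 .
\]
By \eqref{eq:beta}, $|A(s)|\le\varepsilon_d$ for $s=1,\dots,n$. At $t=-1-u$ with $u\ge0$, each term in \eqref{eq:hahn} is positive and nondecreasing in $u$. Hence $A(-u)\ge1$.

For NDCG and AP, define
\[
\hat g(s)=\int\frac{1-A(s)/A(-u)}{s+u}\,\kappa(du).
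\]
The integrand is a polynomial in $s$ of degree less than $d$, and the integral converges for every $s>0$. So $\hat g$ is also such a polynomial, and $|\hat g(s)-g(s)|\le|A(s)|g(s)$. For AUC, add the AP polynomial at $s$ to the AP polynomial at $n-s$.
\end{proof}

\subsection{Observable Metrics and Hard Distributions}

\begin{lemma}[Construction of Observable Metrics]
\label{lem:construct}
Let $k\ge3$ and $\hat f_z=\sum_{j=0}^{k-3}\alpha_{z,j}q_j^{n-3}$. Define $\Mh(\sigma,y)$ by replacing $f_z$ with $\hat f_z$ in the expansion \eqref{eq:terms} of $\M(\sigma,y)-\M(\id,y)$. Then $\Mh$ is $k$-observable, with
\[
B\lp\max_{z,j}|\alpha_{z,j}|\frac{\beta_{n-2}(j)}{\beta_{k-2}(j)},\qquad\delta\le2n^3\max_{z,t}|\hat f_z(t)-f_z(t)| .
\]
\end{lemma}

\begin{proof}
The bound on $\delta$ follows by counting terms. To estimate one term, let $X$ count the relevant items at ranks $4,\dots,k$ of $\pi$, and use
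\[
n(n-1)(n-2)\,\I\big(\pi(1)=a,\pi(2)=b,\pi(3)=c\big)\,\zeta\,(y_a-y_b)\,\I(y_c=z)\sum_j\alpha_{z,j}\frac{\beta_{n-2}(j)}{\beta_{k-2}(j)}\,q_j^{k-3}(X).
\]
This depends only on $\pi$ and the top $k$ labels. It is unbiased by part 1 of Lemma~\ref{lem:subsample}, with $N=n-3$ and $\ell=k-3$. Sum over the terms and use $|q_j^{k-3}|\le\sqrt n$.
\end{proof}

For the lower bounds, fix distinct items $a,b,c$. Let $S_+$ be the set of rankings that begin with $a,b$ and end with $c$. Let $S_-$ be the set that begin with $b,a$ and end with $c$, and put $S=S_+\cup S_-$. We build two distributions under which $c$ belongs last, yet the order of $a$ and $b$ can be learned only by observing $c$.

\begin{lemma}[Hard Pair]
\label{lem:pair}
Let $j$ be admissible and $0<\theta\le1/(2\sqrt n)$. Put
\[
\eta=\frac1{16n^3},\qquad G=\frac{\eta\theta\gamma_j}{2n},\qquad\Lambda=\min\Big\{1,\frac{\beta_{k-1}(j)}{\beta_{n-2}(j)}\Big\}.
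\]
There are distributions $P_+$ and $P_-$ with the following properties.
\begin{enumerate}
\item If $\sigma\notin S$, then $\Reg_\M(\sigma;P_\pm)\ge\eta$. If $\sigma\notin S_\pm$, then $\Reg_\M(\sigma;P_\pm)\ge G$.
\item For every $\sigma$, the KL divergence between the laws of its top-$k$ feedback under $P_+$ and $P_-$ is at most $8\theta^2\Lambda^2$. It is zero if $\sigma\in S$ and $k<n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V$ be the set of the other $n-3$ items and $t=t_{abc}$. We use two distributions.
\begin{itemize}
\item Under $P_{\rm s}$, exactly one item is relevant. It is $a$ or $b$ with probability $2/(n+1)$ each, and each item of $V$ with probability $1/(n+1)$.
\item Under $U$, three blocks are independent. The pair $(y_a,y_b)$ is uniform on $\{(1,0),(0,1)\}$. The bit $y_c$ is uniform. The count $t$ is uniform on $\{0,\dots,n-3\}$, and $y_V$ is uniform given $t$.
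\end{itemize}
Define
\[
h(y)=\theta\,(y_a-y_b)(1-2y_c)\,q_j^{n-3}(t),\qquad P_\pm=(1-\eta)P_{\rm s}+\eta\,(1\pm h)\,U .
\]
These are distributions because $|h|\le1/2$ and $\E_Uh=0$.

\textbf{1. Regret.} By \eqref{eq:swap}, the Bayes-optimal rankings for $P_{\rm s}$ are those in $S$. Any other ranking has an adjacent pair whose relevance probabilities are out of order. Swapping it gains at least $\min_r\Delta_r/(n+1)\ge4\eta$ under $P_{\rm s}$. So a ranking outside $S$ has regret at least $4\eta(1-\eta)-\eta\ge\eta$ under $P_\pm$. Also $\eta\ge G$, since $\gamma_j\le2$.

If $\sigma\in S_+$ and $\sigma'\in S_-$ differ only by exchanging $a$ and $b$, then \eqref{eq:swap} gives
\[
\M(\sigma,P_\pm)-\M(\sigma',P_\pm)=\pm\eta\theta\Delta_1\,\E_U\big[(1-2y_c)\,q_j^{n-3}(t)\,f_{y_c}(t)\big]=\pm\tfrac12\eta\theta\Delta_1\gamma_j .
\]
Since $\Delta_1\ge1/n$, part 1 follows.

\textbf{2. Information.} Let $\bar h$ be the conditional expectation of $h$ under $U$, given the observed labels. By convexity of KL and the bound $\mathrm{KL}\le\chi^2$, the divergence is at most
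\[
\E_U\frac{(2\bar h)^2}{1-\bar h}\le8\,\E_U\bar h^2 .
\]
By independence of the blocks, $\bar h=0$ unless $c$ and at least one of $a,b$ are observed. In particular $\bar h=0$ if $\sigma\in S$ and $k<n$. In the remaining case the feedback determines $y_a,y_b,y_c$, and shows $\ell\le\min\{k-2,n-3\}$ labels of $V$. Their sum is sufficient for $t$. Part 2 of Lemma~\ref{lem:subsample} gives $\E_U\bar h^2=\theta^2\beta_{\ell+1}(j)^2/\beta_{n-2}(j)^2\le\theta^2\Lambda^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}
\label{app:gap}

\begin{proof}
\textbf{I. Depth $k\ge k^*$.} The case $k=n$ is immediate. Otherwise we use the following observation. If $F:\{0,1\}^m\to[-B,B]$ satisfies $\sum_y(-1)^{\sum_iy_i}F(y)=0$, then $F$ is a sum of $m$ functions, each bounded by $B$ and independent of one coordinate. Indeed, let $E_i$ average over coordinate $i$. Both $E_i$ and $I-E_i$ are contractions in the maximum norm, and
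\[
F=\sum_{i=1}^mE_i\prod_{i'<i}(I-E_{i'})F+\prod_{i=1}^m(I-E_i)F .
\]
The last term vanishes by assumption.

Take $\Mh(\sigma,y)=\M(\sigma,y)-\M(\id,y)$, which has distortion $0$. The sum $\sum_y(-1)^s\M(\sigma,y)$ does not depend on $\sigma$, as one sees by relabeling the items. So $\Mh(\sigma,\cdot)$ is a sum of $n$ functions of $n-1$ labels, each bounded by $1$.

Now consider AUC with odd $n$. By \eqref{eq:swap}, $\Mh(\sigma,\cdot)$ is a sum of at most $n^2$ terms $(y_a-y_b)g(1+t)/n$, where $t$ counts the ones among the other $n-2$ labels. Complementing those labels preserves $g(1+t)$ and reverses their parity. By the observation, $g(1+t)$ is a sum of $n-2$ functions of $n-3$ labels, each bounded by $2$. Multiplying by $y_a$ or by $y_b$ gives functions of $n-2$ labels.

In both cases, a function of $k$ specified labels is estimated without bias by multiplying it by $\binom nk$ when those items form the top $k$ of $\pi$, and by $0$ otherwise. Since $\binom nk\le n^2$, the range is at most $n^C$.

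\textbf{II. Upper bound for $k<k^*$.} If $k\le2$, then $\Psi\le1\lp\beta_n(k)$. If $k\ge3$, let $\hat f_z$ be the orthogonal projection of $f_z$ onto degrees at most $k-3$. By Lemmas~\ref{lem:coeff} and~\ref{lem:construct} and (P2), $\delta\lp\beta_{n-2}(k-2)\ap\beta_n(k)$.

\textbf{III. Lower bound for $k<k^*$.} Since $k-1\le k^*-2$, some $j\in\{k-1,k\}$ is admissible. Apply Lemma~\ref{lem:pair} with this $j$ and $\theta=1/(2\sqrt n)$. Then $\Lambda=0$, so $P_+$ and $P_-$ agree on every set of $k$ labels. Any $k$-observable $\Mh$ thus has a ranking $\sigma$ that is Bayes-optimal under both. This $\sigma$ lies outside $S_+$ or outside $S_-$. Hence $\Psi_{\Mh\to\M}(0)\ge G\gp\beta_{n-2}(j)\ap\beta_n(k)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
\textbf{I. Upper bounds.} For $k=n$, exponential weights with full information gives $R_T\le\sqrt{T\ln n!}$. For $k^*\le k<n$, combine Theorems~\ref{thm:online} and~\ref{thm:gap}. For $k\le2$, we have $R_T\le T\lp\Phi_{n,k}(k)$.

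Let $3\le k<k^*$. Let $J$ be the set of $j\le k-3$ for which the second entry of $\Phi_{n-2,k-2}(j)$ is at most the first. It contains $0$. Project $f_z$ onto the span of $\{q_j^{n-3}:j\in J\}$. Lemmas~\ref{lem:coeff} and~\ref{lem:construct} give an observable metric with
\[
\delta\lp\max_{j\notin J}\beta_{n-2}(j),\qquad 1\le B\lp\max_{j\in J}\frac{\beta_{n-2}(j)^2}{\beta_{k-2}(j)} .
\]
By Theorem~\ref{thm:online} and the choice of $J$, $R_T\lp\max_{j\le n-3}\Phi_{n-2,k-2}(j)$. Finally, $\beta_{k-2}(j)$ and $\beta_k(j+2)$ vanish for the same $j$. So (P2) gives $\Phi_{n-2,k-2}(j)\ap\Phi_{n,k}(j+2)$.

\textbf{II. A lower bound for each admissible index.} Fix a learner with worst-case regret $R$ and an admissible $j$. Draw the relevance vectors i.i.d.\ from $P_+$ or $P_-$ of Lemma~\ref{lem:pair}. The expectation of a maximum is at least the maximum of the expectations, so
\begin{equation}
\label{eq:iid}
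\E_\pm\sum_\tau\Reg_\M(\sigma_\tau;P_\pm)\le R .
\end{equation}
Suppose the two laws of the whole history have KL divergence at most $1/2$. By Pinsker's inequality, $\Pr_+(\sigma_\tau\notin S_+)+\Pr_-(\sigma_\tau\in S_+)\ge1/2$ for each $\tau$. Part 1 of Lemma~\ref{lem:pair} and Lemma~\ref{lem:coeff} then give
\begin{equation}
\label{eq:lecam}
R\ge GT/4\gp\theta\,\beta_{n-2}(j)\,T .
\end{equation}
For $k=n$, the divergence is at most $8\theta^2T$. Taking $j=1$ and $\theta=1/(4\sqrt{nT})$ gives $R\gp\sqrt T$.

For $k<n$, only rounds with $\sigma_\tau\notin S$ contribute to the divergence. By \eqref{eq:iid}, their expected number is at most $R/\eta$. The chain rule bounds the divergence by $8\theta^2\Lambda^2R/\eta$. Choose
\[
\theta=\min\Big\{\frac1{2\sqrt n},\ \frac{\sqrt\eta}{4\Lambda\sqrt R}\Big\},
\]
where a zero denominator gives $+\infty$. Then \eqref{eq:lecam} yields $R\gp\beta_{n-2}(j)T$ or $R^{3/2}\gp\beta_{n-2}(j)T/\Lambda$. Therefore
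\begin{equation}
\label{eq:lower}
R_T\gp\Phi_{n-2,k-1}(j)\qquad\text{for every admissible $j$ and every $k<n$.}
\end{equation}
Taking $j=1$ gives $R_T\gp T^{2/3}$.

\textbf{III. Matching the formula.} Let $k<k^*$ and $0\le j<n$. Let $j'$ be the least admissible index that is at least $j$. If there is none, let $j'=k^*-2$. Then $|j-j'|\le3$, so $\beta_{n-2}(j')\ap\beta_n(j)$.

Also $\beta_{k-1}(j')\le\beta_k(j)$. In the first case this follows from monotonicity. In the second, $j'\ge k-1$ and the left side is zero. Hence $\Phi_{n-2,k-1}(j')\gp\Phi_{n,k}(j)$, and \eqref{eq:lower} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exponent}}
\label{app:exponent}

\begin{proof}
Eventually $k<k^*$, and $n^C=T^{o(1)}$. So it suffices to evaluate $\max_j\Phi_{n,k}(j)$. Put $\xi_j=j(j+1)/(2n\ln T)$. If $\xi_j>1$, then $\Phi_{n,k}(j)\le1$ by \eqref{eq:beta}. If $\xi_j\le1$, then $j=o(n)$, and (P1) gives
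\[
\beta_n(j)=T^{-\xi_j+o(1)},\qquad\beta_k(j)=T^{-\xi_j/p+o(1)}
\]
uniformly in $j$. The points $\xi_j$ start at $0$, have spacing at most $1/\ln T$, and eventually exceed $1$. Hence
\[
\frac{\ln R_T}{\ln T}\longrightarrow\max_{0\le\xi\le1}\min\Big\{1-\xi,\ \frac23\Big(1+\Big(\frac1p-2\Big)\xi\Big)\Big\}.
\]
For $p\ge1/2$, the maximum is $2/3$, attained at $\xi=0$. For $p<1/2$, it is attained where the two lines cross, at $\xi=p/(2-p)$, and equals $(2-2p)/(2-p)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}
\label{app:threshold}

\begin{proof}
\textbf{I. Upper bound.} Since $R_T\le T$, we may assume $x\ge64$. Then $k\ge\sqrt{nx}\ge16$. Let $d=\lfloor\sqrt{nx}/4\rfloor$, so that
\[
d\le k/4,\qquad d^2\le(k\ln T)/16,\qquad d^2/n\ge x/64\ge1 .
\]
Take $\hat g$ from Lemma~\ref{lem:relative}. Its relative error is $\varepsilon_d\le\min\{1,2e^{-x/128}\}$. Apply Lemma~\ref{lem:construct} to $\hat f_z(t)=\hat g(1+z+t)$, which has degree at most $k-3$.

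Every nonzero term of \eqref{eq:terms} has $1+z+t_{abc}=s$. Therefore
\[
\Mh(\sigma,y)=\frac{\hat g(s)}{g(s)}\big(\M(\sigma,y)-\M(\id,y)\big)\qquad(1\le s\le n-1),
\]
and $\Mh=0$ for $s\in\{0,n\}$. So the distortion is at most $\varepsilon_d$, with no factor of $n$.

Since $|\hat f_z|\le4$, its coefficients satisfy $|\alpha_{z,j}|\le4$. By (P1), $\beta_{k-2}(d)\ge e^{-4d^2/k}\ge T^{-1/4}$. Hence $B\lp T^{1/4}$, and Theorem~\ref{thm:online} gives
\[
R_T/T\le2e^{-x/128}+n^CT^{-1/6}.
\]
For $C_0$ large enough, the last term is at most $T^{-1/12}\le e^{-x/12}$.

\textbf{II. Lower bound for large $k$ or small $n$.} The indices $j=0$ and $j=k$ in Theorem~\ref{thm:main} give
\[
R_T/T\ge n^{-C}\max\{T^{-1/3},2^{-n}\}\ge n^{-C}e^{-\min\{n,\ln T\}} .
\]
If $n<100$, this is bounded below by a constant. If $k>n/8$, then $\ln n\le\min\{n,\ln T\}\le64x$, and the claim follows. From now on assume $n\ge100$ and $k\le n/8$.

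\textbf{III. A perturbation with no low-degree component.} Work on $\{0,\dots,N\}$ with $N=n-2$, and write $q_j=q_j^N$. Let $m$ be an even integer in $[\sqrt n,\sqrt n+2]$, and put
\[
d=\min\{k,\lceil4\sqrt{k\ln T}\rceil\},\qquad L=d+m .
\]
Then $2L\le(n-1)/2$ and $n\le L^2\le Cn(1+x)$. With $\mathrm{Ch}_m$ the Chebyshev polynomial of the first kind, define the Fej\'er-type polynomial
\[
W(s)=\frac{n\,\big(1-\mathrm{Ch}_m(1-2s/n)\big)}{2m^2s}.
\]
It has degree $m-1$ and satisfies
\[
W(0)=1,\qquad W(n)=0,\qquad 0\le W(s)\le1/s\ \ (0<s\le n),\qquad W(-u)\ge0\ \ (u\ge0).
\]
Set $\omega=\sum_{j=L}^{2L-1}q_j$ and $\varphi_0(t)=W(1+t)\,\omega(t)$. Then $\varphi_0$ is orthogonal to all polynomials of degree at most $d$. By Cauchy--Schwarz and $\sum_{s\ge1}s^{-2}\le2$,
\begin{equation}
\label{eq:l1}
\langle|\varphi_0|,1\rangle\le\sqrt{2L/(n-1)} .
\end{equation}

The function $(W(s)-W(-u))/(s+u)$ is a polynomial in $s$ of degree less than $L$. So for $u\ge0$,
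\[
\Big\langle\varphi_0,\frac1{1+t+u}\Big\rangle=W(-u)\Big\langle\omega,\frac1{1+t+u}\Big\rangle\ge0,
\]
where the sign follows from \eqref{eq:rodrigues} and \eqref{eq:diff}. Likewise $\langle\varphi_0,1/(n-1-t)\rangle=0$, because $W(n)=0$. By Lemma~\ref{lem:stieltjes}, all three metrics therefore satisfy
\begin{equation}
\label{eq:corr}
\langle\varphi_0,g(1+t)\rangle\ge\tfrac12\langle\omega,1/(1+t)\rangle .
\end{equation}
To bound the right side, use $\sum_t\binom{N-t}j=\binom{N+1}{j+1}$ and $\sum_t(t+1)\binom{N-t}j=\binom{N+2}{j+2}$. For $L\le j<2L$, formula \eqref{eq:rodrigues} and Jensen's inequality give
\[
\Big\langle Q_j^N,\frac1{1+t}\Big\rangle=\frac1{(N+1)\binom Nj}\sum_{t=0}^{N-j}\frac{\binom{N-t}j}{t+j+1}\ge\frac1{(j+1)\big(j+\frac n{j+2}\big)}\ge\frac1{8L^2}.
\]
In particular $\varphi_0\ne0$. Let $\varphi=\varphi_0/\langle|\varphi_0|,1\rangle$. By \eqref{eq:l1}, \eqref{eq:corr} and (P1),
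\begin{equation}
\label{eq:gamma}
\gamma:=\langle\varphi,g(1+t)\rangle\ge\frac{\sqrt{n-1}}{16L}\,\beta_{n-1}(2L)\ge e^{-C(1+x)} .
\end{equation}

\textbf{IV. The perturbation is nearly invisible.} For distinct items $a,b$, let $t$ count the relevant items among the other $N$. Under $U_{ab}$, let $(y_a,y_b)$ be uniform on $\{(1,0),(0,1)\}$. Independently, let $t$ be uniform and the other labels be uniform given $t$. Define the signed measure
\[
\nu_{ab}=(y_a-y_b)\,\varphi(t)\,U_{ab}.
\]
It has total mass zero, and $|\nu_{ab}|$ is a probability measure. The integral of $y_ig(s)$ against $\nu_{ab}$ is $\gamma/2$ for $i=a$, $-\gamma/2$ for $i=b$, and $0$ for other $i$.

The marginal of $\nu_{ab}$ on a set of $k$ items vanishes unless the set contains $a$ or $b$. In that case the set contains at most $k-1$ other items. Since $\langle|\varphi|,1\rangle=1$, we have $\|\varphi\|\le\sqrt n$. By Cauchy--Schwarz, part 2 of Lemma~\ref{lem:subsample} and (P3), the marginal has $\ell_1$ norm at most
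\begin{equation}
\label{eq:invisible}
\sqrt n\,\frac{\beta_k(d)}{\beta_{n-1}(d)}\le\sqrt n\,T^{-4}.
\end{equation}
For the last inequality, the ratio is zero if $d=k$. Otherwise \eqref{eq:beta} bounds it by
\[
\exp\Big(-\sum_{i=1}^d\Big(\frac ik-\frac i{n-1}\Big)\Big)\le e^{-d^2/(4k)}\le T^{-4}.
\]

\textbf{V. The perturbation changes the optimal ranking.} We construct a distribution $P_0$, a signed measure $\nu$ with $|\nu|\le P_0$, and rankings $\sigma_+,\sigma_-$ that are both Bayes-optimal for $P_0$, such that
\begin{equation}
\label{eq:sep}
\M(\sigma_+,\nu)-\M(\sigma_-,\nu)\ge\gamma/60 .
\end{equation}
\begin{itemize}
\item \emph{AUC.} Let $\nu$ and $P_0$ be the averages of $\nu_{ab}$ and $|\nu_{ab}|$ over all pairs $a<b$. Then $P_0$ is exchangeable, so all rankings are Bayes-optimal. Let $\sigma_+$ be the identity and $\sigma_-$ its reversal. We have $\M(\sigma_+,\nu_{ab})-\M(\sigma_-,\nu_{ab})=\gamma(b-a)/n$. The average of $b-a$ is $(n+1)/3$, which gives \eqref{eq:sep}.
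\item \emph{NDCG and AP.} Fix $a,b$. Let $\nu=\nu_{ab}/20$ and $P_0=\frac{19}{20}P_{ab}+\frac1{20}|\nu_{ab}|$, where $P_{ab}$ makes either $a$ or $b$ the only relevant item, with equal probabilities. Since $\Delta_2\ge1/8$, a ranking whose top two items are not $\{a,b\}$ has regret at least $1/16$ under $P_{ab}$. As $\frac{19}{20}\cdot\frac1{16}>\frac1{20}$, it is not Bayes-optimal for $P_0$. By symmetry, there are Bayes-optimal rankings $\sigma_+=(a,b,\dots)$ and $\sigma_-=(b,a,\dots)$ that agree elsewhere. By \eqref{eq:swap}, the left side of \eqref{eq:sep} is $\Delta_1\gamma/20\ge\gamma/60$.
\end{itemize}
Put $P_\pm=P_0\pm\nu$. For every $\sigma$,
\[
\Reg_\M(\sigma;P_+)+\Reg_\M(\sigma;P_-)\ge\M(\sigma_+,P_+)+\M(\sigma_-,P_-)-2\M(\sigma,P_0)\ge\gamma/60 .
\]
By \eqref{eq:invisible}, the feedback laws of any ranking under $P_+$ and $P_-$ are within total variation distance $\sqrt n\,T^{-4}$. Coupling round by round, the laws of the whole history are within $\sqrt n\,T^{-3}\le1/2$. Since regrets are nonnegative, the two expected regrets in each round sum to at least $\gamma/120$. As in \eqref{eq:iid}, this gives $R_T\ge\gamma T/240$. The bound \eqref{eq:gamma} completes the proof.
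\end{proof}

\end{document}
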